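\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rw}{\mathrm{w}}
\newcommand{\rs}{\mathrm{s}}
\newcommand{\dsw}{d_{\rs\wedge\rw}}
\newcommand{\Hw}{\mathcal{H}^{\rw}}
\newcommand{\Hs}{\mathcal{H}^{\rs}}
\newcommand{\Plin}{\mathcal{P}_{\mathrm{lin}}}
\newcommand{\Pnet}{\mathcal{P}_{\mathrm{net}}}
\newcommand{\elin}{\varepsilon_{\mathrm{lin}}}
\newcommand{\enet}{\varepsilon_{\mathrm{net}}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\ip}[1]{\langle #1\rangle}
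\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Label Complexity of Weak-to-Strong Learning\\ in Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In weak-to-strong (W2S) decision making, a teacher built on one representation is fitted to a few labeled outcomes. It then supervises, on many unlabeled contexts, a policy built on another representation. Existing guarantees for this pipeline need more labels than the teacher has features. We determine how many labels are needed when the two representations are arbitrary Lipschitz functions of a latent Gaussian vector, such as deep networks. The answer is their correlation dimension $\dsw$ plus the logarithm of the number $d$ of features. With $n$ labels and a linear softmax teacher, the minimax excess risk over the best student policy is $\sqrt{(\dsw+\log d)/n}$, up to a factor $\sqrt{\log n}$. Under quadratic growth the upper bound is squared. With a two-layer teacher of any width and $n\lesssim d$, the minimax rate is exactly of order $\sqrt{\dsw/n}+(\log d/n)^{1/4}$. The cost need not be convex, and the student may be misspecified. The same dependence on dimension holds for nonsmooth decisions with a margin and for multi-period problems with exogenous contexts. To attain these rates, the teacher must be fitted with the help of the unlabeled data: a teacher fitted to the labeled sample alone can require order $d$ labels even when $\dsw=1$.
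\end{abstract}

\section{Introduction}\label{sec:intro}

A retailer choosing an order quantity and a platform routing a comment for review both act on a context before seeing the outcome that determines their cost. Such contexts are now commonly encoded by pre-trained networks with thousands of features. Reliable outcomes remain expensive, so there are often far fewer labels than features.

\citet{JX} propose weak-to-strong (W2S) learning for such problems. A teacher is fitted to the labels using a weak representation. Its predicted outcome distributions on unlabeled contexts are then used to train a decision policy on a strong representation. Following \citet{Dong}, they identify the \emph{correlation dimension} $\dsw$, the sum of the squared canonical correlations of the two representations, as the quantity that governs how much of the teacher's error reaches the student.

Their guarantee passes through the teacher's parameter error, so it is informative only when the labels outnumber the weak features. There is also reason to doubt that $\dsw$ matters below this threshold. It is a function of second moments, while both the teacher and the policy are nonlinear. Two representations of the same context can be uncorrelated even when one determines the other. This leads to the question studied here:
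\begin{center}
\emph{How many labels does weak-to-strong decision making require,\\ and does the correlation dimension determine this number?}
\end{center}

We answer it for representations that are Lipschitz functions of a latent Gaussian vector. No architecture, random weights or independence between coordinates is assumed. In this model, all the nonlinear dependence between the two representations costs only logarithmically many additional labels.

\subsection{Our contribution}

\begin{enumerate}
\item \textbf{The rate for a linear softmax teacher.} Theorem~\ref{thm:lin} constructs a teacher whose error, as seen by the student, is that of a parametric problem of dimension $\dsw+\log d\,\log n$. The student is trained exactly as in \citet{JX}. The bound contains neither an imitation error nor the approximation error of the student.
\item \textbf{The rate for a two-layer teacher.} Theorem~\ref{thm:net} allows the truth to be a two-layer network of any width on the weak features. This covers tasks that the weak representation expresses only nonlinearly. The rate becomes $\sqrt{\dsw/n}+(\log d/n)^{1/4}$.
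\item \textbf{Lower bounds.} Theorem~\ref{thm:lower} shows that the first rate is optimal up to $\sqrt{\log n}$ and the second up to a constant. Theorem~\ref{thm:bench} gives a problem with $\dsw=1$ on which strong-only training, weak-only training, and W2S with any teacher fitted to the labeled sample alone all need order $d$ labels. Proposition~\ref{prop:subg} shows that subgaussian tails cannot replace our assumption on the features.
\item \textbf{Nonsmooth and sequential decisions.} Corollaries~\ref{cor:nonsmooth} and~\ref{cor:seq} carry the dependence on dimension over to discontinuous decision oracles and to multi-period control with exogenous contexts.
\end{enumerate}

These results are statistical. We do not claim that the teachers can be computed efficiently.

\subsection{Relevant literature}

\paragraph{Contextual optimization.}
Decision-aware training goes back to work such as \citet{EG}, and the student objective used here comes from \citet{Qi}. The closest paper to ours is \citet{JX}. For strongly convex costs and a maximum likelihood teacher, their bound contains a term of order $\operatorname{tr}(\Sigma_\rw)\dsw/n$, where $\Sigma_\rw$ is the covariance of the weak features. It also contains an imitation error and the approximation errors of both models. Their lower bound concerns one training procedure.

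\paragraph{Weak-to-strong and two-view learning.}
W2S generalization was documented by \citet{Burns}. For ridgeless regression with Gaussian features and $n>d_\rw+1$, \citet{Dong} show that the student inherits variance proportional to $\dsw/(n-d_\rw-1)$. Later work studies scaling laws \citep{Wu}, the choice of supervisor \citep{LC}, and teachers that fit the student's residuals \citep{YW}.

The sum of squared canonical correlations appears earlier in \citet{KF}. They obtain a dimension-free bound for least squares, with an additive error that is small when each view alone predicts nearly as well as both. \citet{SK} treat other losses under a related assumption. We make no accuracy assumption on the student.

For general pairs of classes, \citet{HP} characterize distribution-free binary learnability by a mutual VC dimension. \citet{HPR} relate the labels needed to pass a class of tests to a covering number, up to powers of the accuracy. Our two-layer teacher follows their idea of covering the tests. What we add is a cover controlled by second moments, with the sharp dependence on accuracy.

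\paragraph{Gaussian approximation of features.}
Lipschitz images of Gaussian vectors are a standard model for deep representations \citep{Seddik}. Approximate normality of typical projections is classical; see \citet{Klartag} and the references there. It underlies universality results for empirical risk minimization \citep{HL,MS}, and \citet{Wen} show how to correct these results by conditioning on non-Gaussian directions. \citet{Zhang} combine Stein kernels with a Poincar\'e inequality to analyze fitted predictions.

We need a comparison that holds for all directions at once, and we prove one in Lemma~\ref{lem:compare}. Its ingredients are the Stein kernel of \citet{Chatterjee} and \citet{NP}, the control of higher moments through the variance of quadratic forms \citep[cf.][]{Eldan}, and the matrix Khintchine inequality. The linear teacher also uses the moment estimator of \citet{Brillinger} and the selection rule of \citet{Yatracos}.

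\paragraph{Organization.}
Section~\ref{sec:setting} describes the setting. Section~\ref{sec:upper} states the upper bounds and proves the first. Section~\ref{sec:bench} gives the lower bounds and applications. The remaining proofs and the standard facts we use are in the appendices.

\paragraph{Notation.}
We write $\sigma$ for the softmax map on $\R^K$, $|\cdot|$ for the Euclidean norm, and $W_j$ for the $j$th column of a matrix $W$. The letter $g$ denotes a standard Gaussian vector or matrix of the appropriate size. In Section~\ref{sec:upper} and its proofs, $\lesssim$ hides constants that depend only on the parameters $K,B,L,\Gamma$ defined below and on the number of losses considered. They do not depend on any feature dimension or sample size.

\section{The Setting}\label{sec:setting}

\subsection{Problem Setup}

\paragraph{Data.}
A context $x$ is followed by an outcome $\xi\in[K]=\{1,\dots,K\}$ with conditional distribution $P^*(x)$. A decision $w$ costs $c(w,\xi)$. We observe $n$ independent labeled pairs and, independently, $N$ unlabeled contexts.

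\paragraph{The two representations.}
The weak and strong features are $a=\phi_\rw(x)\in\R^{d_\rw}$ and $b=\phi_\rs(x)\in\R^{d_\rs}$. Both are centered. Put $X=(a,b)$ and $d=d_\rw+d_\rs$. Let $Q^*$ be the unknown law of $X$, and let $Q_N$ be its empirical law on the unlabeled sample. The covariance blocks are $\Sigma_\rw$, $\Sigma_\rs$ and $\Sigma_{\rs\rw}=\E[ba^\top]$.

\begin{definition}[correlation dimension]
Let $\dsw=\|\Sigma_\rs^{-1/2}\Sigma_{\rs\rw}\Sigma_\rw^{-1/2}\|_F^2$, with inverses taken on the range. We write $D(Q)$ for the same quantity under another feature law $Q$.
\end{definition}

\paragraph{Policies and performance measure.}
Fix $B\ge1$. Let $\Hw\subset\R^{d_\rw\times K}$ and $\Hs\subset\R^{d_\rs\times K}$ be the Frobenius balls of radius $B$. The policy $\Theta\in\Hs$ takes the decision $\omega(\Theta^\top b)$, where $\omega$ is a known link. The plug-in policies of \citet{JX} correspond to
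\begin{equation}\label{eq:plugin}
\omega(\eta)\in\argmin_w\sum_{k=1}^K\sigma_k(\eta)\,c(w,k).
\end{equation}
The cost and link enter only through the loss $\ell(\eta,k)=c(\omega(\eta),k)$. Define
\[
R(\Theta)=\E\,\ell(\Theta^\top b,\xi),\qquad R_\rs^*=\inf_{\Theta\in\Hs}R(\Theta).
\]
We call $R(\Theta)-R_\rs^*$ the excess risk. If the link is \eqref{eq:plugin} and the strong softmax model contains $P^*$, then $R^*_\rs$ is the Bayes risk.

\subsection{The W2S Framework}

\paragraph{Weak model.}
We consider two classes of teachers. The linear softmax class is
\[
\Plin=\{P_U:a\mapsto\sigma(U^\top a)\ :\ U\in\Hw\}.
\]
The two-layer class $\Pnet\supset\Plin$ consists of all probability-valued maps
\[
P(a)=\int\sigma(U^\top a+\beta)\,\nu(dU,d\beta),
\]
where $\nu$ is a signed measure of total variation at most $B$ on $\Hw\times\{|\beta|\le B\}$. It contains mixed logit models and networks of unlimited width. The approximation error of a class $\mathcal P$ is
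\[
\rho(\mathcal P)=\inf_{P\in\mathcal P}\E|P^*(x)-P(a)|^2 .
\]
Softmax is $1$-Lipschitz, so $\rho(\Plin)$ is at most the logit error $\rho_\rw$ of \citet{JX} whenever their best weak parameter lies in $\Hw$.

\paragraph{W2S model.}
A \emph{test} is a function $t:\R^d\times[K]\to\R$. For a feature law $Q$, write
\[
\ip{P,t}_Q=\E_{X\sim Q}\sum_{k=1}^KP_k(a)\,t(X,k).
\]
Let $\ell_\Theta(X,k)=\ell(\Theta^\top b,k)$. Given a teacher $\widehat P$, the student solves
\begin{equation}\label{eq:student}
\widehat\Theta\in\argmin_{\Theta\in\Hs}\widehat R(\Theta),\qquad
\widehat R(\Theta)=\ip{\widehat P,\ell_\Theta}_{Q_N}.
\end{equation}
This is the training problem of \citet{JX}. We change one rule of their pipeline: the teacher may be \emph{fitted} using the unlabeled features of both models. Its predictions still depend only on $a$. Theorem~\ref{thm:bench} shows that access to unlabeled data at this stage is necessary.

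\section{Analysis of the W2S Framework}\label{sec:upper}

\subsection{Blanket assumptions}

\begin{assumption}[Lipschitz features]\label{as:feat}
For some $L\ge1$, the vector $X$ has the law of $\Phi(Z)$, where $Z\sim\mathcal N(0,I_m)$, the dimension $m$ is arbitrary, and $\Phi:\R^m\to\R^d$ is $L$-Lipschitz. Moreover, $\Sigma_\rw\succeq I$.
\end{assumption}

Neither $\Phi$ nor $Z$ is observed. The first condition holds when contexts come from a Lipschitz generator and both encoders are Lipschitz. It also holds for jointly Gaussian features with bounded covariance, and for strongly log-concave features \citep{Caffarelli}. It implies that $X$ is subgaussian and that $\Cov(X)\preceq L^2I$. The second condition says that the weak features are well conditioned after rescaling. Let $\mathcal Q$ be the set of centered laws satisfying Assumption~\ref{as:feat}.

\begin{assumption}[smooth loss]\label{as:loss}
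For each $k$, the function $\ell(\cdot,k)$ is of class $C^4$. It and its partial derivatives of order at most four are bounded by $\Gamma$.
\end{assumption}

No convexity is required. For the link \eqref{eq:plugin} with unconstrained decisions, the assumption holds if each $c(\cdot,k)$ is strongly convex and $C^5$. This follows from the implicit function theorem and compactness of the simplex. Section~\ref{sec:ext} treats nonsmooth losses.

\subsection{W2S decision-risk upper bounds}

Throughout, $n\ge2$ and $N\ge n+d$. The teachers below use the two samples, the loss and the constants $K,B,L,\Gamma$. They do not need to know $\dsw$ or $\rho$.

\begin{theorem}[linear softmax teacher]\label{thm:lin}
Suppose Assumptions~\ref{as:feat} and~\ref{as:loss} hold, and put
\[
\elin^2=\frac{\dsw+\log d\,\log n}{n}+\frac dN+\rho(\Plin).
\]
There is a teacher $\widehat P\in\Plin$ such that, with probability at least $1-1/n$,
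\begin{equation}\label{eq:landscape}
\sup_{\Theta\in\Hs}\Big\{|\widehat R(\Theta)-R(\Theta)|+\|\nabla\widehat R(\Theta)-\nabla R(\Theta)\|_F\Big\}\lesssim\elin .
\end{equation}
The student \eqref{eq:student} satisfies $\E R(\widehat\Theta)-R_\rs^*\lesssim\elin$. If, for some $\kappa\in(0,1]$,
\begin{equation}\label{eq:growth}
R(\Theta)-R_\rs^*\ge\kappa\,\dist\big(\Theta,\argmin_{\Hs}R\big)^2\qquad\text{for all }\Theta\in\Hs,
\end{equation}
then $\E R(\widehat\Theta)-R_\rs^*\lesssim\elin^2/\kappa$.
\end{theorem}

\begin{theorem}[two-layer teacher]\label{thm:net}
Suppose Assumptions~\ref{as:feat} and~\ref{as:loss} hold, and put
\[
\enet=\sqrt{\frac{\dsw}{n}}+\Big(\frac{\log d}{n}\Big)^{1/4}+\sqrt{\frac dN}+\sqrt{\rho(\Pnet)} .
\]
There is a teacher $\widehat P\in\Pnet$ such that $\sup_{\Theta\in\Hs}|\widehat R(\Theta)-R(\Theta)|\lesssim\enet$ with probability at least $1-1/n$. The student \eqref{eq:student} satisfies $\E R(\widehat\Theta)-R_\rs^*\lesssim\enet$.
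\end{theorem}

Each bound has four parts.
\begin{enumerate}
\item \emph{Linear overlap.} The term in $\dsw$ pays for the directions that the two representations share.
\item \emph{Nonlinear dependence.} The term in $\log d$ pays for every other form of dependence between them.
\item \emph{Unlabeled-sample error.} The full dimension $d$ is charged to the unlabeled sample only.
\item \emph{Teacher misspecification.} There is no corresponding term for the student.
\end{enumerate}
When $n\ll d_\rw$, the teacher need not be close to $P^*$. The theorems say that it nevertheless evaluates every student policy accurately.

\begin{remark}\label{rem:family}
We prove both theorems for a finite family $\mathcal L$ of losses, all served by one teacher. Applying them to $\ell/\Gamma$ shows that the bounds of order $\elin$ and $\enet$ are linear in $\Gamma$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lin}}\label{sec:proof}

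For a Gaussian vector, the joint law of several projections is determined by their covariance matrix. The following lemma says that for a Lipschitz image of a Gaussian vector, the remaining dependence is controlled by a seminorm with a small Gaussian mean.

\begin{lemma}[comparison of projections]\label{lem:compare}
Let $X=\Phi(Z)\in\R^d$ be centered with covariance $\Sigma$, where $Z$ is standard Gaussian and $\Phi$ is $L$-Lipschitz. There is a seminorm $\sN$ on $\R^d$ with
\[
\sN(u)\le|u|,\qquad \E\,\sN(g)\le6\sqrt{\log(2d)},
\]
and with the following property. Let $f\in C^3(\R^q)$ have all partial derivatives of orders one to three bounded at $y$ by $1+|y|$. Let $W,W'\in\R^{d\times q}$ have Frobenius norm at most $r$. With $\Delta=W-W'$ and an independent $\widetilde X\sim\mathcal N(0,\Sigma)$, put
\[
Y_t=(W'+t\Delta)^\top X+\sqrt{t(1-t)}\,\Delta^\top\widetilde X,\qquad
H_f=\int_0^1\E\,\nabla^2f(Y_t)\,dt .
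\]
Then $\|H_f\|_F\le C$ and
\[
\Big|\E f(W^\top X)-\E f(W'^\top X)-\tfrac12\big\langle H_f,\;W^\top\Sigma W-W'^\top\Sigma W'\big\rangle\Big|
\le C\sum_{j=1}^q\sN(\Delta_j),
\]
where $C$ depends only on $q,r,L$.
\end{lemma}

The proof appears in Appendix~\ref{app:compare}. We now build the teacher in three steps. The unlabeled sample supplies the seminorm. Half of the labels reduce the teacher class to a short list, and the other half select from the list.

\subsubsection*{Step 1: fitting a feature law to the unlabeled sample.}

Let $\mathcal T^+$ consist of the tests
\begin{equation}\label{eq:tests}
\ell(W^\top X,k),\qquad \ip{V^\top X,\nabla\ell(W^\top X,k)},\qquad (V^\top X)_k,
\end{equation}
where $\ell\in\mathcal L$ and $W,V\in\R^{d\times K}$ satisfy $\|W\|_F\le3BL$ and $\|V\|_F\le1$. Let $\mathcal T\subset\mathcal T^+$ consist of the tests $\ell_\Theta$, $\Theta\in\Hs$, and their directional derivatives in $\Theta$ along unit directions. Define
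\[
\disc(Q,Q')=\sup\big|\ip{P,t}_Q-\ip{P,t}_{Q'}\big| ,
\]
where the supremum is over $t\in\mathcal T^+$ and $P(a)=\sigma(U^\top a+\beta)$ with $U\in\Hw$ and $|\beta|\le B$.

The functions $X\mapsto\sum_kP_k(a)t(X,k)$ in this supremum have $O(Kd)$ bounded parameters. The difference of two functions of the same type is at most a constant times $1+|V^\top X|$ times a sum of norms of affine forms in $X$. The coefficients of these forms are the parameter differences. A product of two subgaussian variables is subexponential, so Fact~\ref{f:chain} applies. With probability at least $1-1/(3n)$,
\[
\disc(Q_N,Q^*)\lesssim\sqrt{(d+\log n)/N}.
\]

Choose $\widehat Q\in\mathcal Q$ to minimize $\disc(Q,Q_N)+\sqrt{D(Q)/n}$ up to $1/n$. Here and below, approximate minimizers can be taken from a countable dense family, which ensures measurability. Comparing $\widehat Q$ with $Q^*\in\mathcal Q$ gives, on the same event,
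\begin{equation}\label{eq:fit}
\disc(\widehat Q,Q^*)+\disc(\widehat Q,Q_N)+\sqrt{D(\widehat Q)/n}\ \lesssim\ \delta:=\sqrt{\frac{\dsw+\log n}{n}}+\sqrt{\frac dN}.
\end{equation}
From now on we condition on an unlabeled sample satisfying \eqref{eq:fit}.

Let $\mathcal P$ be either teacher class, and pick $P^\circ\in\mathcal P$ with $\E|P^*-P^\circ|^2\le\rho(\mathcal P)+1/n$. All tests in $\mathcal T^+$ have bounded second moments. The Cauchy--Schwarz inequality and \eqref{eq:fit} therefore give
\begin{equation}\label{eq:bias}
\sup_{t\in\mathcal T^+}\big|\E\,t(X,\xi)-\ip{P^\circ,t}_{\widehat Q}\big|\lesssim\delta+\sqrt{\rho(\mathcal P)} .
\end{equation}

\subsubsection*{Step 2: first moments leave only a short list of teachers.}

In this step all expectations and covariances refer to $\widehat Q$, and $\sN$ is its seminorm from Lemma~\ref{lem:compare}. For $\Delta\in\R^{d_\rw\times K}$ define the seminorms
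\[
\|\Delta\|_\circ=\sum_{k=1}^K\sN\big((\Delta_k,0)\big),\qquad
\|\Delta\|_*=\|\Delta\|_\circ+\|\Sigma_{\rs\rw}\Delta\|_F .
\]
Both are $\lesssim\|\Delta\|_F$. Also, $\|\Delta H\|_*\lesssim\|\Delta\|_*\|H\|_\op$ for every $K\times K$ matrix $H$. Jensen's inequality and the bound $\|\Sigma_{\rs\rw}\|_F^2\le L^4D(\widehat Q)$ give
\begin{equation}\label{eq:widths}
\E\|g\|_\circ\lesssim\sqrt{\log d},\qquad \E\|g\|_*\lesssim\sqrt{D(\widehat Q)+\log d}.
\end{equation}
Define the moment map and the decision distance by
\[
\mu(U)=\Sigma_\rw^{-1}\,\E\big[a\,\sigma(U^\top a)^\top\big],\qquad
\mathsf d(U,U')=\max_{t\in\mathcal T}\big|\ip{P_U-P_{U'},t}_{\widehat Q}\big| .
\]
By \eqref{eq:widths}, few labels suffice to estimate $\mu$ in the seminorm $\|\cdot\|_*$. This need not determine the teacher in the decision distance. The next lemma bounds the remaining ambiguity.

\begin{lemma}[short lists]\label{lem:list}
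There is a constant $C_1\lesssim1$ with the following property. For every $\varepsilon\in(0,1]$ and every matrix $\mu_0$, the set
\[
S(\mu_0,\varepsilon)=\{U\in\Hw:\ U\one=0,\ \|\mu(U)-\mu_0\|_*\le\varepsilon\}
\]
can be partitioned into at most $\exp\big(C_1\log d\,\log(2/\varepsilon)\big)$ sets of $\mathsf d$-diameter at most $C_1\varepsilon$.
\end{lemma}

\begin{proof}
First partition the set into cells on which $U^\top\Sigma_\rw U$ varies by at most $\varepsilon$ in Frobenius norm. At most $(C/\varepsilon)^{K^2}$ cells are needed. Let $U,U'$ lie in one cell, and put $\Delta=U-U'$.

\emph{A decomposition of $\Delta$.} Fix a unit vector $v\in\R^{d_\rw}$ and $k\in[K]$. Apply Lemma~\ref{lem:compare} to a constant multiple of $f(y_0,y)=y_0\sigma_k(y)$, with $W=(v,U)$ and $W'=(v,U')$ padded by zeros in the strong coordinates. The difference of the two covariance matrices has a zero corner entry, the off-diagonal block $v^\top\Sigma_\rw\Delta$, and a remaining block of norm at most $\varepsilon$. Hence
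\begin{equation}\label{eq:moment}
\big|v^\top\Sigma_\rw\big(\mu(U)-\mu(U')-\Delta H\big)e_k\big|\lesssim\varepsilon+\|\Delta\|_\circ,
\qquad H=\int_0^1\E\,\nabla\sigma(\bar Y_t)\,dt ,
\end{equation}
where $\bar Y_t$ consists of the last $K$ coordinates of $Y_t$. The matrix $H$ does not depend on $v$ or $k$. Taking the supremum over $v$ and using $\Sigma_\rw\succeq I$, we obtain
\[
\|\mu(U)-\mu(U')-\Delta H\|_F\lesssim\varepsilon+\|\Delta\|_\circ .
\]

The matrix $\nabla\sigma(y)$ is symmetric and annihilates $\one$. For $z\perp\one$,
\[
z^\top\nabla\sigma(y)z=\min_{s\in\R}\sum_k\sigma_k(y)(z_k-s)^2\ge K^{-1}e^{-2|y|}|z|^2 .
\]
Since $\E|\bar Y_t|\lesssim1$, Jensen's inequality shows that $H$ is invertible on $\one^\perp$, with $\|H^\dagger\|_\op\lesssim1$. As $\Delta\one=0$, we have $\Delta=\Delta HH^\dagger$. Put $\Delta'=(\mu(U)-\mu(U'))H^\dagger$ and $\Delta''=\Delta-\Delta'$. For a constant $C_0\ge1$,
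\begin{equation}\label{eq:split}
\Delta=\Delta'+\Delta'',\qquad\|\Delta'\|_*\le C_0\varepsilon,\qquad\|\Delta''\|_F\le C_0(\varepsilon+\|\Delta\|_\circ).
\end{equation}

\emph{Repeated halving.} Let $S'$ be a nonempty subset of a cell, with $\|\cdot\|_\circ$-diameter at most $\eta$, where $\eta\ge8C_0\varepsilon$. Fix $U'\in S'$. By \eqref{eq:split}, each $U\in S'$ equals $U'+\Delta'+\Delta''$ with
\[
\|\Delta'\|_\circ\le\eta/8,\qquad\|\Delta''\|_F\le2C_0\eta .
\]
By Fact~\ref{f:sudakov} and \eqref{eq:widths}, the Frobenius ball of radius $2C_0\eta$ splits into at most $d^{C}$ sets of $\|\cdot\|_\circ$-diameter at most $\eta/4$. The exponent $C$ does not depend on $\eta$. Group the points $U$ according to the set containing $\Delta''$. This splits $S'$ into at most $d^C$ sets of diameter at most $\eta/2$.

Each cell starts with diameter $\lesssim1$. After $O(\log(2/\varepsilon))$ rounds, every piece has $\|\cdot\|_\circ$-diameter at most $8C_0\varepsilon$. The total number of pieces is as claimed.

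\emph{The decision distance.} If $U,U'$ lie in one final piece, then \eqref{eq:split} gives $\|\Delta\|_*\lesssim\varepsilon$. For $t\in\mathcal T$, the quantity $\ip{P_U,t}_{\widehat Q}$ is the expectation of a function of $(U^\top a,\Theta^\top b,V^\top b)$ with $\|V\|_F\le1$. By Assumption~\ref{as:loss}, Lemma~\ref{lem:compare} applies to a constant multiple of this function. Replacing $U$ by $U'$ changes the covariance of these projections by $\lesssim\varepsilon+\|\Sigma_{\rs\rw}\Delta\|_F$. Therefore $\mathsf d(U,U')\lesssim\varepsilon+\|\Delta\|_*\lesssim\varepsilon$.
\end{proof}

\subsubsection*{Step 3: using the labels.}

Take $\mathcal P=\Plin$ and write $P^\circ=P_{U^\circ}$. Centering the logits preserves softmax and does not increase the norm, so we may assume $U^\circ\one=0$. Split the labeled sample into two halves, with empirical means $\widehat\E_1$ and $\widehat\E_2$. Put
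\[
\widehat\mu=\Sigma_\rw^{-1}\,\widehat\E_1[a\,e_\xi^\top],
\]
where $\Sigma_\rw$ still refers to $\widehat Q$.

Since $|\ip{V,ae_\xi^\top}|\le\sum_k|V_k^\top a|$ and $\|\Sigma_\rw^{-1}\|_\op\le1$, the matrix $\sqrt n(\widehat\mu-\E\widehat\mu)$ has subgaussian norm $\lesssim1$. Apply Fact~\ref{f:subg} and \eqref{eq:widths} to this matrix. Bound $\|\E\widehat\mu-\mu(U^\circ)\|_F$ by \eqref{eq:bias}, using the third type of test in \eqref{eq:tests}. With probability at least $1-1/(3n)$, we obtain
\begin{equation}\label{eq:muhat}
\|\widehat\mu-\mu(U^\circ)\|_*\lesssim\sqrt{\frac{D(\widehat Q)+\log d+\log n}{n}}+\delta+\sqrt{\rho(\Plin)}\lesssim\elin .
\end{equation}

For each $\varepsilon\in\{1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$, partition $S(\widehat\mu,\varepsilon)$ as in Lemma~\ref{lem:list} and take one point from each nonempty piece. Together with $0$, these points form a list $U^1,\dots,U^J$ with $\log J\lesssim\log d\,\log n$. Some member $U^{i^\circ}$ satisfies
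\begin{equation}\label{eq:good}
\mathsf d(U^{i^\circ},U^\circ)\lesssim\elin .
\end{equation}
To see this, use the smallest listed $\varepsilon$ that is at least the left side of \eqref{eq:muhat}. If there is none, then $\elin\gtrsim1$, and \eqref{eq:good} holds because $\mathsf d\lesssim1$.

For each pair $(j,l)$, choose a test $t_{jl}\in\mathcal T$ attaining $\mathsf d(U^j,U^l)$. The teacher is $\widehat P=P_{U^{\hat\imath}}$, where $\hat\imath$ minimizes the score
\[
s(i)=\max_{j,l}\big|\ip{P_{U^i},t_{jl}}_{\widehat Q}-\widehat\E_2\,t_{jl}\big| .
\]
These tests are subgaussian and do not depend on the second half of the labels. A union bound, together with \eqref{eq:bias} and \eqref{eq:good}, gives $s(i^\circ)\lesssim\elin$ with probability at least $1-1/(3n)$. Evaluating at the test $t_{\hat\imath i^\circ}$ yields
\[
\mathsf d(U^{\hat\imath},U^{i^\circ})\le s(\hat\imath)+s(i^\circ)\le2s(i^\circ)\lesssim\elin .
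\]
Consequently, for every $t\in\mathcal T$,
\[
\big|\ip{\widehat P,t}_{Q_N}-\E\,t\big|
\le\disc(Q_N,\widehat Q)+\mathsf d(U^{\hat\imath},U^\circ)+\big|\ip{P^\circ,t}_{\widehat Q}-\E\,t\big|\lesssim\elin .
\]
This proves \eqref{eq:landscape}.

On this event, the excess risk is at most $2\sup_{\Hs}|\widehat R-R|\lesssim\elin$. Under \eqref{eq:growth}, let $\Theta_0$ be a minimizer of $R$ nearest to $\widehat\Theta$. Since $\widehat R(\widehat\Theta)\le\widehat R(\Theta_0)$ and $\Hs$ is convex,
\[
R(\widehat\Theta)-R_\rs^*\le(R-\widehat R)(\widehat\Theta)-(R-\widehat R)(\Theta_0)
\lesssim\elin\|\widehat\Theta-\Theta_0\|_F\le\elin\sqrt{\big(R(\widehat\Theta)-R_\rs^*\big)/\kappa}.
\]
The excess risk is therefore $\lesssim\elin^2/\kappa$. The failure event contributes at most $2\Gamma/n$ to either expectation. This completes the proof. \qed

\medskip
The proof of Theorem~\ref{thm:net} is in Appendix~\ref{app:net}. It shortens the list of policies instead of the list of teachers. The part of the student's logits that is linearly predictable from $a$ is kept exactly, and the residual is replaced by one of polynomially many representatives.

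\section{Benchmark Bounds and W2S Performance}\label{sec:bench}

We first show that the two rates are essentially optimal. We then compare W2S with its natural benchmarks and extend it to harder decision problems. In Sections~\ref{sec:minimax} and~\ref{sec:outperform} we take $K=3$, $B=L=2$ and $d_\rw=d_\rs=p$, and $c,p_0$ denote positive universal constants. The proofs for these two subsections are in Appendix~\ref{app:lower}.

\subsection{Minimax lower bounds}\label{sec:minimax}

\begin{theorem}\label{thm:lower}
Let $p\ge p_0$, $D\in\{0,\dots,p\}$ and $n\ge1$. For each part below, there are a feature law and a loss satisfying Assumptions~\ref{as:feat} and~\ref{as:loss}, with $\dsw\le D$ and $\Gamma=1$, such that the bound holds for every procedure returning $\widehat\Theta\in\Hs$. The procedure may be randomized and may know the feature law.
\begin{enumerate}
\item[(i)] $\displaystyle\sup_{P^*\in\Plin}\big\{\E R(\widehat\Theta)-R_\rs^*\big\}\ge c\min\Big\{1,\sqrt{\frac{D+\log p}{n}}\Big\}$.
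\item[(ii)] If $n\le p$, then $\displaystyle\sup_{P^*\in\Pnet}\big\{\E R(\widehat\Theta)-R_\rs^*\big\}\ge c\min\Big\{1,\sqrt{\frac Dn}+\Big(\frac{\log p}{n}\Big)^{1/4}\Big\}$.
\end{enumerate}
\end{theorem}

Combine this with Section~\ref{sec:upper}, for a well-specified teacher class and abundant unlabeled data. In the worst case over feature laws and losses, the number of labels needed for a small excess risk $\varepsilon$ is of order
\[
\frac{\dsw+\log d}{\varepsilon^2}\quad\text{for }\Plin,
\qquad\qquad
\frac{\dsw}{\varepsilon^2}+\frac{\log d}{\varepsilon^4}\quad\text{for }\Pnet .
\]
The first expression is tight up to a factor $\log n$ on the term $\log d$. The second is tight up to constants in the regime $n\le p$.

\citet{JX} assume only that the features are jointly subgaussian. That assumption alone does not support a bound of this kind.

\begin{proposition}\label{prop:subg}
There are a loss satisfying Assumption~\ref{as:loss} with $\Gamma=1$ and a feature law with $\Cov(X)=I$, $\dsw=0$ and $\E e^{u^\top X}\le e^{|u|^2}$ for all $u$, with the following property. If $1\le n\le cp$, every procedure returning $\widehat\Theta\in\Hs$ has expected excess risk at least $c$ for some $P^*\in\Plin$, even if it knows the feature law.
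\end{proposition}

\subsection{When does W2S outperform?}\label{sec:outperform}

Let $y=(1,0,-1)$ and $c(w,k)=(w-y_k)^2$, and use the link \eqref{eq:plugin}. For unknown unit vectors $u,v\in\R^p$, let the context be $x=(a,b)$, where
\begin{equation}\label{eq:example}
a=su+(I-uu^\top)g,\qquad b=sv+(I-vv^\top)g',\qquad P^*(x)=\sigma(sy).
\end{equation}
Here $s\in\R$ and $g,g'\in\R^p$ are independent standard Gaussians. The cost is strongly convex, both softmax models are well specified, and $\dsw=1$. Assumptions~\ref{as:feat} and~\ref{as:loss} hold.

\begin{theorem}\label{thm:bench}
Let $1\le n\le cp$. Each of the following has expected excess risk at least $c$ on the problem \eqref{eq:example}, for some $(u,v)$:
\begin{enumerate}
\item[(i)] any policy that is computed from the labeled sample alone and is a function of $a$ only, or of $b$ only;
\item[(ii)] the student \eqref{eq:student} with $Q^*$ in place of $Q_N$, supervised by any teacher $\widehat P(a)$ that is computed from the labeled sample alone.
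\end{enumerate}
\end{theorem}

On the same problem, Theorem~\ref{thm:lin} with $N\ge2pn$ gives excess risk $O(\sqrt{\log p\,\log n/n})$. Thus, when $\log p\,\log n\ll n\le cp$, our student approaches the Bayes risk while the strong-only and weak-only benchmarks do not. The outperforming ratio of \citet{JX}, which divides the strong-only excess risk by the W2S excess risk, tends to infinity. Part~(ii) shows that no teacher allowed in the original pipeline achieves this, however it is regularized and however many unlabeled contexts the student receives.

\subsection{Nonsmooth and multi-period decisions}\label{sec:ext}

In this subsection Assumption~\ref{as:feat} holds, and $\varepsilon$ denotes $\elin$ or $\enet$ according to the teacher used.

Finite action sets and newsvendor problems with discrete demand have discontinuous links. We treat them by perturbing the logits, as in \citet{Berthet}. For $s\in(0,1]$, let $R^s(\Theta)$ be the risk of the randomized decision $\omega(\Theta^\top b+sg)$. Its loss is $\ell^s(\eta,k)=\E\,\ell(\eta+sg,k)$.

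\begin{corollary}[arbitrary bounded costs]\label{cor:nonsmooth}
Let $\ell$ be measurable with $|\ell|\le1$, and train with the loss $\ell^s$. Then $\E R^s(\widehat\Theta)-\min_{\Hs}R^s\lesssim s^{-4}\varepsilon$. Suppose also that $\omega$ is locally constant outside a closed set $E$, and that some $\Theta_0\in\Hs$ satisfies $\Pr\{\dist(\Theta_0^\top b,E)\le t\}\le\kappa_0t$ for all $t>0$. Then
\[
\E R^s(\widehat\Theta)-R(\Theta_0)\lesssim s^{-4}\varepsilon+\kappa_0s .
\]
The constants depend only on $K,B,L$.
\end{corollary}

\begin{proof}
Differentiating the Gaussian density shows that $\ell^s$ satisfies Assumption~\ref{as:loss} with $\Gamma=Cs^{-4}$. The first claim follows from Remark~\ref{rem:family}. The perturbation changes the decision of $\Theta_0$ only if $\dist(\Theta_0^\top b,E)\le s|g|$. Hence $R^s(\Theta_0)-R(\Theta_0)\le2\kappa_0s\sqrt K$, which gives the second claim.
\end{proof}

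Next consider $T$ periods with independent contexts and a finite action set $\mathcal A$. Let $h(\eta)$ be a distribution on $\mathcal A$ whose coordinates satisfy the bounds of Assumption~\ref{as:loss}. In period $j$, a controller chooses $\Theta_j\in\Hs$ as an arbitrary function of past actions and outcomes. A context $x_j$ then arrives. The action and the outcome are drawn independently from $h(\Theta_j^\top b_j)$ and $P^*(x_j)$. The total cost is any function of the action--outcome path with values in $[0,T]$. This allows inventories, lead times and review queues as internal states.

A teacher defines a simulator, in which features are drawn from $Q_N$ and outcomes from $\widehat P$.

\begin{corollary}[multi-period control]\label{cor:seq}
There is a single teacher for which the following holds with probability at least $1-1/n$. For every horizon $T$ and every total cost, a controller that is optimal in the simulator has true expected cost within $CT^2\varepsilon$ of the best controller. The constant $C$ depends only on $K,B,L,\Gamma$ and $|\mathcal A|$.
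\end{corollary}

\begin{proof}
Apply Remark~\ref{rem:family} to the losses $h_w(\eta)\one\{k=k'\}$ with $w\in\mathcal A$ and $k'\in[K]$. Uniformly in $\Theta$, the true and simulated laws of one action--outcome pair are then within $C\varepsilon$ in total variation. As in the simulation lemma of \citet{KS}, couple the two paths until they first differ. They differ with probability at most $CT\varepsilon$. The two expected costs of any controller therefore differ by at most $CT^2\varepsilon$. Apply this to the chosen controller and to any competitor.
\end{proof}

\section{Concluding Remarks}

For Lipschitz representations of a Gaussian latent vector, the worst-case label complexity of W2S decision making is governed by $\dsw+\log d$. A statistic of second moments thus controls a nonlinear decision problem, even when there are too few labels to fit either model. The student's training needs no change, but the teacher must be fitted with the unlabeled data.

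Several questions remain. We do not know whether the factor $\log n$ in Theorem~\ref{thm:lin} is necessary. The constant in that theorem grows exponentially with the size of the logits, through the curvature of softmax. The exponent of $s$ in Corollary~\ref{cor:nonsmooth} is not claimed to be sharp. Finally, we have not given an efficient algorithm, and we have not treated contexts that depend on earlier decisions.

\appendix

\section{Omitted Proofs in Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

Replacing $X$ by $X/L$ and $W,W'$ by $LW,LW'$, we may assume $L=1$. Then $\Sigma\preceq I$.

\paragraph{Step 1: a Stein kernel.}
Let $J$ be the Jacobian of $\Phi$, and let $(\mathsf P_t)$ be the Ornstein--Uhlenbeck semigroup. Put
\[
A=\int_0^\infty e^{-t}\,\mathsf P_tJ\,dt,\qquad\tau=AJ^\top .
\]
The matrices $J$, $A$ and $\tau$ have operator norm at most one almost everywhere. By Fact~\ref{f:cov},
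\begin{equation}\label{eq:stein}
\E[XF]=\E[A\nabla F]
\end{equation}
for every $F=F(Z)$ in the Gaussian Sobolev space $W^{1,2}$. In particular, $\E\tau=\Sigma$.

Let $\mathbb H$ be the space of centered $F\in W^{1,2}$, with norm $\|F\|_{\mathbb H}=(\E|\nabla F|^2)^{1/2}$. By the Poincar\'e inequality, it is a Hilbert space and $\|F\|_{L^2}\le\|F\|_{\mathbb H}$. Define $\mathsf T:\mathbb H\to\R^{d\times d}$ by $\mathsf TF=\E[\tau F]$. We claim that
\begin{equation}\label{eq:HS}
\|\mathsf TF\|_F\le3\|F\|_{\mathbb H}.
\end{equation}
By density, it suffices to consider bounded Lipschitz $F$. Applying \eqref{eq:stein} to each function $X_jF$ gives
\[
\mathsf TF=\E[XX^\top F]-\E[(A\nabla F)X^\top].
\]
For a symmetric matrix $S$ with $\|S\|_F=1$, the Poincar\'e inequality gives
\[
\Var(X^\top SX)\le4\,\E|J^\top SX|^2\le4 .
\]
Since $F$ is centered, the first matrix therefore has Frobenius norm at most $2\|F\|_{\mathbb H}$. Next, $\Sigma\preceq I$ implies $|\E[YX]|^2\le\E Y^2$ for every scalar $Y$. Applying this to each coordinate of $A\nabla F$ bounds the second matrix by $\|F\|_{\mathbb H}$. This proves \eqref{eq:HS}.

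\paragraph{Step 2: the seminorm.}
For $u\in\R^d$, define $\mathsf T_u:\mathbb H\to\R^d$ by $\mathsf T_uF=(\mathsf TF)^\top u$, and set $\sN(u)=\|\mathsf T_u\|_\op$. Since $\|\tau\|_\op\le1$, we have $\sN(u)\le|u|$. For $F\in\mathbb H$ and $v\in\R^d$,
\begin{align*}
\sum_i|\mathsf T_{e_i}F|^2&=\|\mathsf TF\|_F^2\le9\|F\|_{\mathbb H}^2,\\
\sum_i\|\mathsf T_{e_i}^*v\|_{\mathbb H}^2&=\sum_i\sup_{\|F\|_{\mathbb H}\le1}\big(\E[F\,e_i^\top\tau v]\big)^2\le\E|\tau v|^2\le|v|^2 .
\end{align*}
All the $\mathsf T_{e_i}$ vanish on $\ker\mathsf T$, which has codimension at most $d^2$. They can thus be regarded as $d\times d^2$ matrices. Fact~\ref{f:nck} gives
\[
\E\,\sN(g)=\E\Big\|\sum_ig_i\mathsf T_{e_i}\Big\|_\op\le\sqrt{18\log(d+d^2)}\le6\sqrt{\log(2d)} .
\]

\paragraph{Step 3: interpolation.}
Write $W^t=W'+t\Delta$. For $0<t<1$, Gaussian integration by parts in $\widetilde X$ gives
\[
\frac{d}{dt}\E f(Y_t)=\sum_j\E\big[(\Delta_j^\top X)\,\partial_jf(Y_t)\big]+\big(\tfrac12-t\big)\big\langle\E\nabla^2f(Y_t),\Delta^\top\Sigma\Delta\big\rangle .
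\]
Let $F_{jl}=\E[\partial_{jl}f(Y_t)\mid Z]-\E\,\partial_{jl}f(Y_t)$. By \eqref{eq:stein}, the first sum equals
\[
\sum_{j,l}\E\big[\Delta_j^\top\tau W^t_l\,\partial_{jl}f(Y_t)\big]
=\big\langle\E\nabla^2f(Y_t),\Delta^\top\Sigma W^t\big\rangle+\sum_{j,l}\Delta_j^\top(\mathsf TF_{jl})W^t_l .
\]
The bound on the third derivatives and $\E|Y_t|^2\le C$ give $\|F_{jl}\|_{\mathbb H}\le C$. By the definition of $\sN$, the last sum is at most $C\sum_j\sN(\Delta_j)$ in absolute value.

The other terms pair the symmetric matrix $\E\nabla^2f(Y_t)$ with
\[
\Delta^\top\Sigma W^t+\big(\tfrac12-t\big)\Delta^\top\Sigma\Delta=\Delta^\top\Sigma W'+\tfrac12\Delta^\top\Sigma\Delta .
\]
The symmetric part of this matrix is $\frac12(W^\top\Sigma W-W'^\top\Sigma W')$, which does not depend on $t$. Integrating over $t$ proves the comparison. The bound on $H_f$ follows from $\E|Y_t|\le C$. \qed

\subsection{Proof of Theorem~\ref{thm:net}}\label{app:net}

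We may assume $\log d\le n$, since otherwise the claim is trivial. Put $\eta=(\log d/n)^{1/4}$. Carry out Step~1 of Section~\ref{sec:proof} with $\mathcal P=\Pnet$, so that \eqref{eq:fit} and \eqref{eq:bias} hold.

\paragraph{Step 1: replacing the residual.}
Using the covariances of $\widehat Q$, define
\[
M=\Sigma_{\rs\rw}\Sigma_\rw^{-1},\qquad z=b-Ma .
\]
Canonical correlations are at most one, so $\|M\|_\op\le L$. Also, $\|M\|_F^2\le L^2D(\widehat Q)$. Under $\widehat Q$, the pair $(a,z)$ is a $2L^2$-Lipschitz image of a Gaussian vector. Its covariance is block diagonal, with blocks $\Sigma_\rw$ and $\Sigma_z$. Let $\sN'$ be its seminorm from Lemma~\ref{lem:compare}.

Partition $\Hs$ so that any two points $\Theta,\Theta'$ of one cell satisfy
\[
\sum_k\sN'\big((0,\Theta_k-\Theta'_k)\big)\le\eta,\qquad
\|\Theta^\top\Sigma_z\Theta-\Theta'^\top\Sigma_z\Theta'\|_F\le\eta .
\]
By Fact~\ref{f:sudakov} and a grid on $K\times K$ matrices, this needs $J$ cells with $\log J\lesssim\eta^{-2}\log d$. Choose one representative in each cell. For $\Theta$ with representative $\bar\Theta$, define
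\[
t_\Theta(X,k)=\ell\big(\Theta^\top Ma+\bar\Theta^\top z,\,k\big).
\]
As a function of $(a,b)$, this test has index matrix with blocks $M^\top(\Theta-\bar\Theta)$ and $\bar\Theta$. Its Frobenius norm is at most $3BL$, so $t_\Theta\in\mathcal T^+$.

Apply Lemma~\ref{lem:compare} to $f(y,y')=\sum_k\sigma_k(y+\beta)\ell(y',k)$ and to the two projections
\[
\big(U^\top a,\ \Theta^\top Ma+\Theta^\top z\big)\qquad\text{and}\qquad\big(U^\top a,\ \Theta^\top Ma+\bar\Theta^\top z\big).
\]
The first equals $(U^\top a,\Theta^\top b)$. Since $a$ and $z$ are uncorrelated, the two covariance matrices differ only by the block $\Theta^\top\Sigma_z\Theta-\bar\Theta^\top\Sigma_z\bar\Theta$. The two expectations thus differ by $\lesssim\eta$, uniformly in $U$ and $\beta$. Integrating against $\nu$ gives
\begin{equation}\label{eq:swap}
\sup_{P\in\Pnet}\ \sup_{\Theta\in\Hs}\big|\ip{P,\ell_\Theta-t_\Theta}_{\widehat Q}\big|\lesssim\eta .
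\end{equation}

\paragraph{Step 2: estimating the new tests.}
Let $\widehat\E$ be the mean over the labeled sample. Within one cell, $t_\Theta$ depends on $\Theta$ only through $\Theta^\top Ma$, and it is Lipschitz in this vector. By symmetrization and Fact~\ref{f:contract}, the expected supremum of $\pm(\widehat\E-\E)t_\Theta$ over the cell is
\[
\lesssim\frac1n\,\E\Big\|\sum_{i=1}^nMa_i\epsilon_i^\top\Big\|_F\le\sqrt{\frac{K\,\E|Ma|^2}{n}}\le L\|M\|_F\sqrt{\frac Kn}\lesssim\delta .
\]
Here the $\epsilon_i$ are independent sign vectors in $\R^K$, and the expectations refer to the true law. The tests are bounded. McDiarmid's inequality and a union bound over cells, signs and losses give, with probability at least $1-1/(3n)$,
\begin{equation}\label{eq:netdev}
\sup_{\Theta\in\Hs}|(\widehat\E-\E)t_\Theta|\lesssim\delta+\sqrt{\frac{\log J+\log n}{n}}\lesssim\delta+\eta .
\end{equation}

\paragraph{Step 3: the teacher.}
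Choose $\widehat P\in\Pnet$ to minimize $\sup_{\ell,\Theta}|\ip{P,t_\Theta}_{\widehat Q}-\widehat\E\,t_\Theta|$ up to $1/n$. By \eqref{eq:bias} and \eqref{eq:netdev}, the value at $P^\circ$ is $\lesssim\enet$. Hence $\sup_\Theta|\ip{\widehat P-P^\circ,t_\Theta}_{\widehat Q}|\lesssim\enet$. By \eqref{eq:swap}, the same bound holds with $\ell_\Theta$ in place of $t_\Theta$. Finally,
\[
|\widehat R(\Theta)-R(\Theta)|\le B\disc(Q_N,\widehat Q)+\big|\ip{\widehat P-P^\circ,\ell_\Theta}_{\widehat Q}\big|+\big|\ip{P^\circ,\ell_\Theta}_{\widehat Q}-R(\Theta)\big|\lesssim\enet .
\]
The excess risk is bounded as in Theorem~\ref{thm:lin}. \qed

\section{Omitted Proofs in Section~\ref{sec:bench}}\label{app:lower}

Let $y=(1,0,-1)$ and $G\sim\mathcal N(0,1)$. Define
\[
m(s)=y^\top\sigma(sy)=\frac{2\sinh s}{1+2\cosh s},\qquad
\pi(s)=\sigma_2(sy)=\frac1{1+2\cosh s},\qquad\bar\pi=\E\,\pi(G).
\]
Both functions are $1$-Lipschitz. The function $m$ is odd and satisfies $|m(s)-2s/3|\le C|s|^3$. The function $\pi$ is even and strictly decreasing in $|s|$. Moreover,
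\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\sigma(sy)\,\|\,\sigma(0)\big)=\int_0^st\,m'(t)\,dt\le s^2/2 .
\end{equation}

\subsection{An information bound}

\begin{lemma}\label{lem:info}
Let $\hat v\in\R^p$ be random with $|\hat v|\le2$. Let $I$ be its mutual information with the hidden variable below.
\begin{enumerate}
\item[(a)] If $u$ is uniform on $\{\pm D^{-1/2}\}^D\times\{0\}^{p-D}$, then $\E|u^\top\hat v|\le2\sqrt{2(I+\log2)/D}$.
\item[(b)] Let $i_1,\dots,i_r$ be independent and uniform on $r$ disjoint blocks of $q\ge2$ coordinates. Then
\[
\frac1{\sqrt r}\,\E\sum_{j=1}^r|\hat v_{i_j}|\le2q^{-1/4}+2\sqrt{\frac{2(I/r+1)}{\log q}} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Donsker--Varadhan inequality $\E F\le I+\log\E_0e^F$. Under $\E_0$, the vector $\hat v$ and the hidden variable are independent with their original marginals.

For (a), Hoeffding's lemma gives $\E_0e^{\lambda|u^\top\hat v|}\le2e^{2\lambda^2/D}$. Optimize over $\lambda>0$.

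For (b), call a coordinate large if $|\hat v_i|>2q^{-1/4}r^{-1/2}$. There are at most $r\sqrt q$ large coordinates. Let $n_j$ of them lie in block $j$, and let $S$ count the $j$ for which $i_j$ is large. Then
\[
\E_0\,q^{S/2}\le\E_0\prod_j\big(1+n_j/\sqrt q\big)\le e^r,
\]
so $\E S\le2(I+r)/\log q$. To finish, note that $\sum_j|\hat v_{i_j}|\le2q^{-1/4}\sqrt r+2\sqrt S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use three constructions. In each, the cost is linear in a scalar decision, and the link is $\sin\eta_1$ or $\cos\eta_1$. Only the first column $v$ of $\Theta$ matters, and we write $R(v)$ for its risk. The feature law does not depend on the hidden variable. Hence $I$ is at most $n$ times the expected divergence of $P^*(x)$ from any fixed distribution on $[3]$. Below, $c_1>0$ is a sufficiently small universal constant.

\paragraph{Construction A: the term $\sqrt{D/n}$.}
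Let $a,b$ be standard Gaussian vectors that share their first $D$ coordinates and are otherwise independent. Then $\dsw=D$. Draw $u$ as in Lemma~\ref{lem:info}(a), and put
\[
P^*=\sigma\big(\gamma(u^\top a)y\big),\qquad\ell(\eta,k)=-y_k\sin\eta_1,\qquad\gamma=c_1\min\{1,\sqrt{D/n}\}.
\]
Then $R(v)=-\Cov(\sin(v^\top b),m(\gamma u^\top a))$, so $|R(v)|\le\gamma|u^\top v|$ by Fact~\ref{f:cov}. Since $\E[G\sin G]=e^{-1/2}$,
\[
R(u)=-\tfrac23e^{-1/2}\gamma+O(\gamma^3)\le-\gamma/3 .
\]
By \eqref{eq:kl}, $I\le n\gamma^2/2\le c_1^2D/2$. If $D$ exceeds a universal constant $D_0$, Lemma~\ref{lem:info}(a) gives $\E|u^\top\hat v|\le1/6$. The expected excess risk is then at least $\gamma/6$.

\paragraph{Construction B: the term $\sqrt{\log p/n}$.}
Let $\psi(s)=(|s|-\E|G|)/\sqrt{1-2/\pi}$, where $\pi$ in the denominator is the usual constant. Thus $\psi(G)$ has mean zero and variance one. Take $b=Z\sim\mathcal N(0,I_p)$ and $a_i=\psi(Z_i)$. The map $Z\mapsto(a,b)$ is $2$-Lipschitz, $\Sigma_\rw=I$ and $\dsw=0$. Draw $i$ uniformly from $[p]$, and put
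\[
P^*=\sigma(\gamma a_iy),\qquad\ell(\eta,k)=y_k\cos\eta_1,\qquad\gamma=c_1\min\{1,\sqrt{\log p/n}\}.
\]
Uniformly in $v$,
\[
R(v)=\tfrac23\gamma\,\E[a_i\cos(v^\top Z)]+O(\gamma^3).
\]
Deleting the $i$th term of $v^\top Z$ makes this expectation zero, so its absolute value is at most $|v_i|$. At $v=\theta e_i$ it equals $-\frac{\theta^2}2\Cov(\psi(G),G^2)+O(\theta^4)$. For a small fixed $\theta$, this is a negative universal constant $-c_2$.

By \eqref{eq:kl}, $I\le c_1^2(\log p)/2$. Lemma~\ref{lem:info}(b), with $r=1$ and $q=p$, gives $\E|\hat v_i|\le c_2/2$ for large $p$. The expected excess risk is at least $c_2\gamma/3-O(\gamma^3)\ge c_2\gamma/6$.

\paragraph{Construction C: the term $(\log p/n)^{1/4}$.}
Now take $a=Z$ and $b_i=\psi(Z_i)$. Let $r=\lceil c_1^{-1}\sqrt{n/\log p}\,\rceil$ and $q=\lfloor p/r\rfloor$. Since $n\le p$, we have $q\ge p^{1/3}$ for large $p$. Draw $i_1,\dots,i_r$ as in Lemma~\ref{lem:info}(b), and put
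\[
P^*=\frac1r\sum_{j=1}^r\sigma(a_{i_j}y)\in\Pnet,\qquad\ell(\eta,k)=\big(\one\{k=2\}-\bar\pi\big)\sin\eta_1 .
\]
Then
\[
R(v)=\frac1r\sum_j\E\big[(\pi(Z_{i_j})-\bar\pi)\sin(v^\top b)\big].
\]
As in Construction B, the $j$th expectation is at most $|v_{i_j}|$ in absolute value.

Let $c_3=-\Cov(\pi(G),\psi(G))\in(0,1]$. Take $v=\theta r^{-1/2}\sum_je_{i_j}$ with $\theta=c_3/2$, and expand the $j$th expectation in $b_{i_j}$. The rest $Y$ of the sum $v^\top b$ is independent of $Z_{i_j}$, and $\E\cos Y\ge1-\theta^2/2\ge1/2$. Hence
\[
R_\rs^*\le-\frac{c_3\theta}{2\sqrt r}+\frac{\theta^2}{2r}\le-\frac{c_3^2}{8\sqrt r}.
\]
Let $\bar P=\E\,\sigma(Gy)$. Bounding the divergence by the $\chi^2$-divergence gives
\[
I\le n\sum_{k=1}^3\frac{\Var(P^*_k)}{\bar P_k}\le\frac{3n}r,\qquad\text{so}\qquad\frac{I}{r\log q}\le9c_1^2 .
\]
For small $c_1$ and large $p$, Lemma~\ref{lem:info}(b) gives $\E|R(\hat v)|\le c_3^2/(16\sqrt r)$. The expected excess risk is therefore at least
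\[
\frac{c_3^2}{16\sqrt r}\ge c\min\{1,(\log p/n)^{1/4}\}.
\]

For part (i), use whichever of Constructions A and B gives the larger bound. For part (ii), use A or C. If $D\le D_0$, Construction B or C alone suffices. \qed

\subsection{Proof of Proposition~\ref{prop:subg}}

Let $a\sim\mathcal N(0,I_p)$ and $b=\epsilon a$, where $\epsilon$ is an independent random sign. Then $\Cov(X)=I$, and
\[
\E e^{u_1^\top a+u_2^\top b}=\tfrac12e^{|u_1+u_2|^2/2}+\tfrac12e^{|u_1-u_2|^2/2}\le e^{|u_1|^2+|u_2|^2}.
\]
Draw $u$ uniformly from $\{\pm p^{-1/2}\}^p$. Put $P^*=\sigma((u^\top a)y)$ and $\ell(\eta,k)=(\bar\pi-\one\{k=2\})\cos\eta_1$. Since cosine is even, $R(v)=-\Cov(\cos(v^\top a),\pi(u^\top a))$. Fact~\ref{f:cov} gives $|R(v)|\le|u^\top v|$.

For a small fixed $\theta$, the value $R(\theta u)=\frac{\theta^2}2\Cov(G^2,\pi(G))+O(\theta^4)$ is a negative universal constant. On the other hand, $I\le n\log3$. By Lemma~\ref{lem:info}(a), $\E|R(\hat v)|\le C\sqrt{n/p}$. The claim follows. \qed

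\subsection{Proof of Theorem~\ref{thm:bench}}

The Bayes decision is $m(s)$, and the policy $\Theta=vy^\top\in\Hs$ implements it. The excess risk of a policy $w$ is therefore $\|w-m\|^2$, where $m=m(s)$ and $\|\cdot\|$ is the $L^2$ norm over a fresh context. The number $\|m\|^2$ is a positive universal constant.

Draw $u,v$ independently and uniformly from the sphere. Condition on the labeled sample and on its latent values $s_1,\dots,s_n$. Write $u=u_\parallel+u_\perp$, where $u_\parallel$ is the projection of $u$ onto the span of $a_1,\dots,a_n$. The $a_i$ are standard Gaussian and independent of $u$, and the other data depend on $u$ only through $s_i=u^\top a_i$. Hence $u_\parallel$ is determined, and $u_\perp$ is uniform on a sphere in the orthogonal complement. Also, $\E|u_\parallel|^2=n/p$. The same statements hold for $v$ and the $b_i$.

\paragraph{Part (i).}
By symmetry, let $w$ be a function of $a$. Clipping does not increase its excess risk, so assume $|w|\le1$. Since $m$ is odd and $u_\perp$ is conditionally symmetric, $\E[w(a)m(u_\perp^\top a)]=0$. Since $m$ is $1$-Lipschitz,
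\[
\E[w(a)m(u^\top a)]\le\E|u_\parallel^\top a|\le\sqrt{n/p}.
\]
The expected excess risk is at least $\|m\|^2-2\sqrt{n/p}$.

\paragraph{Part (ii).}
Let $f(a)=y^\top\widehat P(a)\in[-1,1]$, and let $\bar f$ be its mean. Given $s$, the vectors $a$ and $b$ are independent. Thus $\E[f(a)\mid b]=\bar f+h(s)$ for a centered function $h$. Let $f_j$ be the symmetric tensors of normalized Hermite coefficients of $f$. Then
\[
\sum_{j\ge1}\|f_j\|_F^2\le1,\qquad\|h\|^2=\sum_{j\ge1}\ip{f_j,u^{\otimes j}}^2 .
\]
Let $\E'$ denote conditional expectation given the data above, and let $u'$ be a conditionally independent copy of $u$. By the Cauchy--Schwarz inequality,
\[
\E'\ip{f_j,u^{\otimes j}}^2\le\|f_j\|_F^2\,\|\E'u^{\otimes2j}\|_F=\|f_j\|_F^2\big(\E'(u^\top u')^{2j}\big)^{1/2}.
\]
Moreover, $\E'(u^\top u')^{2j}\le\E'(u^\top u')^2\le|u_\parallel|^2+1/(p-n)$. It follows that
\begin{equation}\label{eq:hsmall}
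\E\|h\|\le\Big(\frac np+\frac1{p-n}\Big)^{1/4}.
\end{equation}

The student's policy $\hat w$ minimizes $\|w-f\|^2$ over a class that contains $w=0$, and $|\hat w|\le1$. Since $m$ has mean zero,
\[
\|\hat w\|^2\le2\,\E_x[\hat wf]=2\bar f\,\E_x\hat w+2\,\E_x[\hat wh]\le2\|\hat w-m\|+2\|h\| .
\]
Also, $\|m\|^2-\|\hat w\|^2\le2\|\hat w-m\|$. Adding these inequalities gives
\[
4\|\hat w-m\|\ge\|m\|^2-2\|h\| .
\]
By \eqref{eq:hsmall} and Jensen's inequality, $\E\|\hat w-m\|^2\ge c$ when $1\le n\le cp$. \qed

\section{Standard Facts}

In this section $C$ denotes a universal constant.

\begin{fact}[Gaussian covariance identity; \citealp{NP}, Section 2.9]\label{f:cov}
For $F,F'$ in the Gaussian Sobolev space $W^{1,2}$,
\[
\Cov(F',F)=\int_0^\infty e^{-t}\,\E\ip{\mathsf P_t\nabla F',\nabla F}\,dt .
\]
In particular, $\Var F\le\E|\nabla F|^2$. Also, if $Y,Y'$ are jointly Gaussian scalars and $f_1,f_2$ are $1$-Lipschitz, then $|\Cov(f_1(Y),f_2(Y'))|\le|\Cov(Y,Y')|$.
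\end{fact}

\begin{fact}[matrix Gaussian series; \citealp{Tropp}, Theorem 4.1.1]\label{f:nck}
Let $A_i$ be $q_1\times q_2$ matrices, and let $v=\max\{\|\sum_iA_iA_i^\top\|_\op,\|\sum_iA_i^\top A_i\|_\op\}$. Then $\E\|\sum_ig_iA_i\|_\op\le\sqrt{2v\log(q_1+q_2)}$.
\end{fact}

\begin{fact}[dual Sudakov inequality; \citealp{LT}, Section 3.3]\label{f:sudakov}
Let $\|\cdot\|$ be a seminorm on $\R^q$. A Euclidean ball of radius $r$ can be partitioned into at most $\exp\big(C(r\,\E\|g\|/\eta)^2\big)$ sets of $\|\cdot\|$-diameter at most $\eta$.
\end{fact}

\begin{fact}[subgaussian comparison; \citealp{Vershynin}, Section 8.6]\label{f:subg}
Let $Y\in\R^q$ be centered, with $\|u^\top Y\|_{\psi_2}\le|u|$ for all $u$. Let $\|\cdot\|\le|\cdot|$ be a seminorm. For $s\ge1$, we have $\|Y\|\le C(\E\|g\|+\sqrt s)$ with probability at least $1-e^{-s}$.
\end{fact}

\begin{fact}[Bernstein's inequality and chaining; \citealp{Dirksen}, Theorem 3.5]\label{f:chain}
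Let $(f_\theta)$ be indexed by a subset of the unit ball of $\R^q$, and suppose it is pointwise continuous in $\theta$. Assume $\|f_\theta\|_{\psi_1}\le1$ and $\|f_\theta-f_{\theta'}\|_{\psi_1}\le|\theta-\theta'|$. For $N$ independent observations and $s\ge1$, with probability at least $1-e^{-s}$,
\[
\sup_\theta\Big|\frac1N\sum_{j=1}^Nf_\theta(X_j)-\E f_\theta\Big|\le C\Big(\sqrt{\frac{q+s}N}+\frac{q+s}N\Big).
\]
\end{fact}

\begin{fact}[vector contraction; \citealp{Maurer}, Corollary 4]\label{f:contract}
Let $h_i:\R^K\to\R$ be $1$-Lipschitz, and let $\mathcal F$ be a class of $\R^K$-valued functions. For fixed points $x_i$ and independent signs $\epsilon_i,\epsilon_{ik}$,
\[
\E\sup_{f\in\mathcal F}\sum_i\epsilon_ih_i(f(x_i))\le\sqrt2\,\E\sup_{f\in\mathcal F}\sum_{i,k}\epsilon_{ik}f_k(x_i).
\]
\end{fact}

\begin{thebibliography}{99}\small

\bibitem[Berthet et al.(2020)]{Berthet} Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert and F. Bach. Learning with differentiable perturbed optimizers. \emph{NeurIPS}, 2020.

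\bibitem[Brillinger(1982)]{Brillinger} D. R. Brillinger. A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, 1982.

\bibitem[Burns et al.(2024)]{Burns} C. Burns et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. \emph{ICML}, 2024.

\bibitem[Caffarelli(2000)]{Caffarelli} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.

\bibitem[Chatterjee(2009)]{Chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 2009.

\bibitem[Dirksen(2015)]{Dirksen} S. Dirksen. Tail bounds via generic chaining. \emph{Electron. J. Probab.} 20, 2015.

\bibitem[Dong et al.(2025)]{Dong} Y. Dong, Y. Li, Y. Li, J. D. Lee and Q. Lei. Discrepancies are virtue: Weak-to-strong generalization through lens of intrinsic dimension. arXiv:2502.05075, 2025.

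\bibitem[Eldan(2013)]{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.

\bibitem[Elmachtoub and Grigas(2022)]{EG} A. N. Elmachtoub and P. Grigas. Smart ``predict, then optimize''. \emph{Management Science} 68, 2022.

\bibitem[Hu and Lu(2023)]{HL} H. Hu and Y. M. Lu. Universality laws for high-dimensional learning with random features. \emph{IEEE Trans. Inform. Theory} 69, 2023.

\bibitem[Hu and Peale(2023)]{HP} L. Hu and C. Peale. Comparative learning: A sample complexity theory for two hypothesis classes. \emph{ITCS}, 2023.

\bibitem[Hu et al.(2022)]{HPR} L. Hu, C. Peale and O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. \emph{ALT}, 2022.

\bibitem[Ji and Xu(2026)]{JX} J. Ji and R. Xu. Weak-to-strong learning in decision making. arXiv:2607.18467, 2026.

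\bibitem[Kakade and Foster(2007)]{KF} S. M. Kakade and D. P. Foster. Multi-view regression via canonical correlation analysis. \emph{COLT}, 2007.

\bibitem[Kearns and Singh(2002)]{KS} M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning} 49, 2002.

\bibitem[Klartag(2007)]{Klartag} B. Klartag. A central limit theorem for convex sets. \emph{Invent. Math.} 168, 2007.

\bibitem[Ledoux and Talagrand(1991)]{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Li and Cai(2026)]{LC} R. Li and X. Cai. Accuracy is not value: Choosing weak supervisors by what the student inherits. arXiv:2611.08959, 2026.

\bibitem[Maurer(2016)]{Maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.

\bibitem[Montanari and Saeed(2022)]{MS} A. Montanari and B. Saeed. Universality of empirical risk minimization. \emph{COLT}, 2022.

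\bibitem[Nourdin and Peccati(2012)]{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

\bibitem[Qi et al.(2025)]{Qi} M. Qi, P. Grigas and Z.-J. M. Shen. Integrated conditional estimation-optimization. \emph{Operations Research}, 2025.

\bibitem[Seddik et al.(2020)]{Seddik} M. E. A. Seddik, C. Louart, M. Tamaazousti and R. Couillet. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. \emph{ICML}, 2020.

\bibitem[Sridharan and Kakade(2008)]{SK} K. Sridharan and S. M. Kakade. An information theoretic framework for multi-view learning. \emph{COLT}, 2008.

\bibitem[Tropp(2015)]{Tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.

\bibitem[Vershynin(2018)]{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

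\bibitem[Wen et al.(2025)]{Wen} G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it: Non-universal behavior of random features with quadratic scaling. arXiv:2512.03325, 2025.

\bibitem[Wu et al.(2026)]{Wu} D. Wu, L. Chen, T. Misiakiewicz and M. Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691, 2026.

\bibitem[Yamamoto and Wainwright(2026)]{YW} K. Yamamoto and M. J. Wainwright. Residual-as-teacher: Mitigating bias propagation in student--teacher estimation. arXiv:2603.25466, 2026.

\bibitem[Yatracos(1985)]{Yatracos} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.

\bibitem[Zhang et al.(2026)]{Zhang} T. Zhang, C. Louart, M. Tiomoko and Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.

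\end{thebibliography}
\end{document}
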